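# The Approximation Threshold of Two-stage Robust Facility Location with Uniform Inflation is 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage robust metric facility location with exponentially many scenarios. Some facilities are opened in Stage 1. An adversary then reveals at most $k$ clients, and further facilities may be opened at inflated prices. The goal is to minimize the total cost in the worst scenario. Khandekar, Kortsarz, Mirrokni and Salavatipour gave a 10-approximation for the case in which the adversary may place many clients at one site.

We ask what the best possible ratio is, and how it depends on the inflation. When all prices grow by the same factor $\lambda$, we give a deterministic $(3+\epsilon)$-approximation, whether or not clients may be repeated. No constant below 3 is achievable for all $\lambda$ unless P = NP. Under the same assumption, the best ratio for a fixed large $\lambda$ is $3-\Theta(1/\lambda)$. When the inflation depends on the facility, we obtain ratio $4+\epsilon$ if clients may be repeated and 5.29 if they may not. We do not show that these last two ratios are tight.

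## 1 Introduction

A planner who builds before the demand is known may build in the wrong place, and one who waits pays higher prices. Two-stage robust optimization weighs these risks against the worst possible demand. We study it for uncapacitated facility location (UFL).

**Robust facility location.** The input to the problem R-FL consists of facilities $F$, clients $C$, a metric $d$ on $F\cup C$ (zero distances are allowed), and an integer $k\ge1$. Facility $i$ costs $f_i\ge0$ in Stage 1 and $g_i=\lambda_i f_i$ in Stage 2, where $\lambda_i\ge1$. The inflation is *uniform* if all $\lambda_i$ equal one number $\lambda$. An algorithm opens $F_1\subseteq F$, learns a *scenario* $S$, and opens $F_2(S)\subseteq F$. Its cost is
$$f(F_1)+\max_S\Big(g(F_2(S))+\sum_{j\in S}d(j,F_1\cup F_2(S))\Big).$$
Both stages must run in polynomial time. The optimum has no such restriction.

**Two kinds of scenarios.** In the *set model*, a scenario is any subset of $C$ of size at most $k$. In the *multiset model* of [14], the points of $C$ are sites, and a scenario is any multiset of at most $k$ sites. Making $k$ copies of each site reduces the multiset model to the set model. In the multiset model we therefore allow time polynomial in $k$, the length of a scenario.

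**The question.** With $\lambda=1$ it never hurts to wait, and a UFL algorithm can simply be run in Stage 2. With $k=1$ and very large $\lambda$, the problem resembles the supplier problem, whose threshold is 3 [10]. Between these extremes, an algorithm competes with an optimum that reacts separately to exponentially many scenarios. Does this make the problem harder than both extremes? We show that for uniform inflation it does not.

### 1.1 Previous work

Dhamdhere et al. [4] introduced the two-stage model with explicitly listed scenarios. Feige et al. [6] considered all scenarios of size $k$ and obtained a logarithmic ratio for facility location. The closest work to ours is that of Khandekar et al. [14], who gave a 10-approximation in the multiset model with facility-dependent inflation. We know of no later improvement of this ratio. Gupta, Nagarajan and Ravi [9] developed threshold algorithms for several other robust covering problems.

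The analysis in [14] needs repeated clients. For the set model, Linhares and Swamy [15] gave a 6-approximation for finding the most expensive scenario, and a $(196+\epsilon)$-approximation for a distributionally robust generalization of R-FL. El Housni, Goyal and Shmoys [5] studied a different model, in which no supply can be added in Stage 2.

We use several known ideas:

- the dual ascent of Jain and Vazirani [13];
- truncation of distances at a guessed threshold, as in ordered median problems [1, 2];
- randomized rounding with a fallback, as in Chudak and Shmoys [3];
- the iterated reduction from set cover of Guha and Khuller [8], with the tradeoff $1+2e^{-\gamma}$ of Jain, Mahdian and Saberi [12].

### 1.2 Our results

Our algorithms are deterministic, and run in time polynomial in the input size and $1/\epsilon$.

**Theorem 1.1** *For every $\epsilon>0$, R-FL with uniform inflation has a $(3+\epsilon)$-approximation algorithm in both the set and the multiset model. For large $\lambda$, the ratio can be improved to $3-\frac{3}{2\lambda}+O(\lambda^{-2})+\epsilon$.*

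The first stage runs dual ascent on a selected subset of the clients. The selection ensures that the dual solutions for two consecutive thresholds can be merged into a single scenario of size $k$. The resulting solution pays the optimum's Stage-1 cost once, and its Stage-2 cost about $3+2.5/\lambda$ times. Thus twice the optimum's Stage-1 cost is left to spend. We spend it in Stage 2, where it buys a $2/\lambda$ fraction of the optimum's facilities. The saving is larger than the extra $2.5/\lambda$.

Without uniform inflation we prove the following.

**Theorem 1.2** *R-FL with facility-dependent inflation has a 5.29-approximation algorithm in the set model and, for every $\epsilon>0$, a $(4+\epsilon)$-approximation algorithm in the multiset model.*

Finally, let $\beta(\lambda)$ be the unique root of $\beta=1+2e^{-\beta/\lambda}$. Since $e^{-x}\ge1-x$ and $\beta(\lambda)<3$, we have $\beta(\lambda)\ge3-6/\lambda$.

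**Theorem 1.3** *Fix a rational $\lambda\ge1$. Unless P = NP, no deterministic polynomial-time algorithm for R-FL with uniform inflation $\lambda$ has a constant ratio below $\beta(\lambda)$. This holds in both models.*

So if P ≠ NP, the threshold for uniform inflation is exactly 3 when $\lambda$ is part of the input, and $3-\Theta(1/\lambda)$ when $\lambda$ is fixed and large. We do not determine its exact value for fixed $\lambda$. For facility-dependent inflation, a gap remains between 3 and the ratios of Theorem 1.2.

**Organization.** Sections 2, 3 and 4 prove Theorems 1.1, 1.2 and 1.3, respectively.

## 2 A $(3+\epsilon)$-approximation for uniform inflation

In this section we prove Theorem 1.1. It suffices to treat the set model. We write $x^+=\max\{x,0\}$ and $d(j,\emptyset)=\infty$, and assume $\epsilon\le1$.

Let $h_j=\min_i(g_i+d_{ij})$ be the cost of serving $j$ on its own in Stage 2. Given $F_1$, the *fallback cost* of $j$ is
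$$D_j=\min\{d(j,F_1),\,h_j\}.$$
Let $D(F_1)$ be the maximum of $\sum_{j\in S}D_j$ over all scenarios $S$. It is computed by sorting.

Let $L=\max_j\min_i(f_i+d_{ij})$. Scenarios with one client show that $L\le\mathrm{OPT}$. If $L=0$, opening all free facilities is optimal, so we assume $L>0$. The *levels* are the numbers $(1+\epsilon)^a\,\epsilon L/k$ for $a=0,1,\dots$, up to the first one that exceeds $\max_j h_j$. There are polynomially many levels.

### 2.1 The algorithm

**First stage.** This stage needs only that $\lambda_i\ge\lambda$ for all $i$. It takes parameters $s,c>0$ satisfying
$$2\lambda(c-3s)\ \ge\ 4+\frac{3s}{c}. \tag{1}$$
Put $\eta=1-3s/c$. Then $0<\eta<1$, and (1) says that
$$2\eta c\lambda\ \ge\ 5-\eta. \tag{2}$$

We describe the procedure for one level $\rho$. Let $R=\rho/(1-\eta)$, so that $3sR=c\rho$ and $R-\rho=\eta R$. The procedure maintains a set $W=A\cup B$ of *admitted* clients, with values $\alpha_j\ge\rho$. An admitted client $j$ *pays* facility $i$ the amount
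$$p_{ij}=\big(\alpha_j-\max\{d_{ij},\rho\}\big)^+ .$$
We maintain the invariant
$$\sum_{j\in W}p_{ij}\le f_i/c\qquad\text{for all } i\in F. \tag{3}$$
A facility is *tight* if equality holds. Client $j$ is *blocked* if some tight facility lies within distance $\alpha_j$ of it. Only unblocked clients raise their values, which preserves (3). Initially $A$, $B$ and $F_1$ are empty.

1. Scan the clients with $h_j>3R$ in any order. Skip $j$ if $d(j,F_1)\le3R$. Otherwise admit $j$ with $\alpha_j=\rho$, and raise $\alpha_j$ until $j$ is blocked or $\alpha_j=R$. If $j$ is now blocked, add it to $B$ and open a facility $b(j)$ that blocks it. Otherwise add it to $A$.
2. Starting from their common value $R$, raise the values of the unblocked clients of $A$ at the same rate. Each $j\in A$ stops as soon as it is blocked, possibly at once. Let $b(j)$ be a facility that blocks it at that moment.
3. Scan $A$ in any order, and open $b(j)$ whenever $d(j,F_1)>3\alpha_j$.

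We run this procedure for every level, and keep the set $F_1$ that minimizes $f(F_1)+s\,D(F_1)$.

**Second stage.** This stage takes a parameter $\gamma>0$. Given $S$, we solve the standard relaxation at Stage-2 prices:
$$\min\ \sum_i g_iy_i+\sum_{j\in S}\sum_i d_{ij}x_{ij}\quad\text{s.t.}\quad \sum_i x_{ij}=1\ \ (j\in S),\qquad 0\le x_{ij}\le y_i .$$
For $T\subseteq F$, define
$$\Phi(T)=g(T)+\sum_{j\in S}\min\{d(j,T),D_j\}.$$
Let $T$ contain each $i$ independently with probability $\min\{1,\gamma y_i\}$. For any independent probabilities, $\mathbb E\,\Phi(T)$ can be computed by sorting the facilities by their distance from each client. So the method of conditional expectations finds a set $T$ whose value is at most the expectation. We open this set, and serve each client either from $T$ or by its fallback, whichever is cheaper. The Stage-2 cost is at most $\Phi(T)$.

### 2.2 The analysis

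Fix an optimal solution, with Stage-1 facilities $F_1^*$. Write $\mathrm{OPT}=\mathrm{OPT}_1+\mathrm{OPT}_2$, where $\mathrm{OPT}_1=f(F_1^*)$, and let $r_j=d(j,F_1^*)$. Most of the work goes into the following lemma.

**Lemma 2.1** *If $\lambda_i\ge\lambda$ for all $i$ and (1) holds, then the first stage returns a set $F_1$ with*
$$f(F_1)+s\,D(F_1)\ \le\ \mathrm{OPT}_1+c\cdot\mathrm{OPT}_2+4c\epsilon\cdot\mathrm{OPT}.$$

Our lower bounds on $\mathrm{OPT}_2$ come from weak duality.

**Lemma 2.2** *Let $S$ be a scenario and let $\theta\ge1$. Suppose that values $v_j\le r_j$ satisfy $\sum_{j\in S}(v_j-d_{ij})^+\le\theta g_i$ for every $i$. Then $\sum_{j\in S}v_j\le\theta\cdot\mathrm{OPT}_2$.*

**Proof:** Consider how the optimum serves $S$. A client served from $F_1^*$ travels at least $r_j\ge v_j$. A client served by a Stage-2 facility $i$ has $v_j\le d_{ij}+(v_j-d_{ij})^+$. Hence $\sum_j v_j$ is at most the service cost plus $\theta$ times the Stage-2 opening cost. □

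Now consider the procedure at a fixed level $\rho$. For $j\in W$, let $t_j=\max\{\alpha_j,R\}$. By construction, $D_j\le3t_j$ for $j\in W$, and $D_j\le3R$ for $j\notin W$.

**Claim 2.3** *No client pays a positive amount to two open facilities.*

**Proof:** Suppose that $j'$ pays both $i$ and $b(j)$, where $b(j)$ was opened on behalf of $j$ after $i$ was opened. When $j$ stopped, $b(j)$ was tight and no value exceeded $t_j$. Payments to a tight facility never change. So $j'$ was already paying $b(j)$ at that moment, and was therefore blocked. Thus the final value of $j'$ is at most $t_j$, and
$$d(j,i)\le d(j,b(j))+d(b(j),j')+d(j',i)\le3t_j .$$
But $b(j)$ is opened on behalf of $j$ only when $d(j,F_1)>3t_j$. □

The *witness* of level $\rho$ is the set of clients $j\in W$ with $r_j>\rho$, with the values $v_j=\min\{\alpha_j,r_j\}\ge\rho$. Its two *parts* are its intersections with $A$ and with $B$. Its *excess* is $X=\sum_j(v_j-\rho)$, summed over the witness. Witnesses appear only in the analysis.

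**Lemma 2.4** *At each level $\rho$, we have $f(F_1)+s\,D(F_1)\le\mathrm{OPT}_1+c\,(k\rho+X)$.*

**Proof:** Let $p_j$ be the total payment of $j\in W$ to open facilities. Open facilities are tight, so $f(F_1)=c\sum_j p_j$. We claim that
$$c\,p_j+s\,(D_j-3R)^+\le c\,(\alpha_j-\rho).$$
If $p_j=0$, this follows from $(D_j-3R)^+\le3(t_j-R)\le3(\alpha_j-\rho)$ and $3s<c$. Otherwise, by Claim 2.3, $p_j=\alpha_j-\max\{d_{ij},\rho\}$ for a single open facility $i$. The claim then follows from $(D_j-3R)^+\le\max\{d_{ij},\rho\}-\rho$.

Since $D(F_1)\le3kR+\sum_{j\in W}(D_j-3R)^+$ and $3sR=c\rho$, we obtain
$$f(F_1)+s\,D(F_1)\le ck\rho+c\sum_{j\in W}(\alpha_j-\rho).$$
Finally,
$$\alpha_j-\rho=\big(\alpha_j-\max\{r_j,\rho\}\big)^++\big(\min\{\alpha_j,r_j\}-\rho\big)^+ .$$
The first term is the payment of $j$ to its nearest facility in $F_1^*$, or zero if $F_1^*$ is empty. By (3), these terms sum to at most $\mathrm{OPT}_1/c$. The second terms sum to $X$. □

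It remains to find a level at which $k\rho+X$ is at most about $\mathrm{OPT}_2$. A single witness may have too many clients to be a scenario, or too few to account for the term $k\rho$. We therefore combine two witnesses. The next lemma shows that there is room for three of their four parts.

**Lemma 2.5** *Consider the witnesses of levels $\rho$ and $\rho'=(1+\epsilon)\rho$, and choose at most three of their four parts. Give each client in the union of these parts its value $v_j$ from one chosen part that contains it. Then $\sum_j(v_j-d_{ij})^+\le(1+\epsilon)g_i$ for every facility $i$.*

**Proof:** Fix $i$. Consider a client whose value comes from level $\tilde\rho\in\{\rho,\rho'\}$, and write $\tilde R=\tilde\rho/(1-\eta)$. With $p_{ij}$ denoting its payment at that level,
$$(v_j-d_{ij})^+\le p_{ij}+(\tilde\rho-d_{ij})^+ .$$
By (3) at the two levels, the payments sum to at most $2f_i/c\le2g_i/(c\lambda)$. Call the client *near* if $d_{ij}<\tilde\rho$. Only near clients have a positive second term. We make three observations about them.

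- A part contained in $B$ has at most one near client. Indeed, if $j\in B$ and $j'$ is admitted later at the same level, then $d(j,b(j))\le\tilde R$ and $d(j',b(j))>3\tilde R$. So $d(j,j')>2\tilde R>2\tilde\rho$.
- A near client in $A$ pays $i$ at least $\tilde R-\tilde\rho\ge\eta R$. So a part contained in $A$ has at most $m$ near clients, where
$$m=\Big\lfloor\frac{f_i}{c\eta R}\Big\rfloor\le\frac{g_i}{c\lambda\eta R}.$$
- An admitted client has $g_i+d_{ij}\ge h_j>3\tilde R$. So a near client satisfies
$$\tilde\rho-d_{ij}\le\frac{\tilde\rho}{3\tilde R}\,(3\tilde R-d_{ij})\le\frac{1-\eta}{3}\,g_i .$$

Suppose that $m\le1$. Then there are at most three near clients, and the sum is at most $2g_i/(c\lambda)+(1-\eta)g_i$. This is at most $g_i$, because (2) gives $\eta c\lambda\ge2$.

Suppose that $m\ge2$. Then there are at most $\max\{2m+1,\,m+2\}\le5m/2$ near clients. The second term of each is at most $\rho'=(1+\epsilon)(1-\eta)R$. By (2), the sum is at most
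$$(1+\epsilon)\,\frac{g_i}{c\lambda}\Big(2+\frac{5(1-\eta)}{2\eta}\Big)=(1+\epsilon)\,g_i\,\frac{5-\eta}{2\eta c\lambda}\le(1+\epsilon)g_i .\qquad\square$$

**Lemma 2.6** *Some level satisfies $k\rho+X\le(1+\epsilon)^2\,\mathrm{OPT}_2+\epsilon\cdot\mathrm{OPT}$.*

**Proof:** No client is admitted at the last level. So there is a lowest level whose witness has at most $k$ clients. If this is the first level, then its witness is a scenario, and Lemmas 2.2 and 2.5 give $X\le(1+\epsilon)\mathrm{OPT}_2$. Since $k\rho=\epsilon L\le\epsilon\cdot\mathrm{OPT}$, we are done.

Otherwise, call this level $\rho'$, and call the preceding level $\rho$. Let $U=U_1\cup U_2$ be the witness of $\rho'$, split into its parts, with values $v'_j$ and excess $X'$. Let $V=V_1\cup V_2$ be the witness of $\rho$, with values $v_j$ and excess $X$. Then $|U|\le k<|V|$, and all values are at least $\rho$.

We build a scenario of exactly $k$ clients from three of the four parts, with total value at least $k\rho+\min\{X,X'\}$.

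*Case 1: $|U\cup V_b|\ge k$ for some $b$.* Take $U$ with the values $v'_j$, and add clients of $V_b$ until there are $k$. The total value is at least $k\rho+X'$.

*Case 2: $|U\cup V_1|<k$ and $|U\cup V_2|<k$.* Put $x_j=v_j-\rho$ for $j\in V$, and $x_j=0$ for $j\notin V$. For $j\in U$, put $y_j=(v'_j-\rho-x_j)^+$. Let $Z=x(U\cap V)$. Then
$$y(U)\ge X'-Z\qquad\text{and}\qquad x(V\setminus U)=X-Z .$$
Choose $a$ and $b$ with $y(U_a)\ge y(U)/2$ and $x(V_b\setminus U)\ge x(V\setminus U)/2$. The set
$$U_a\ \cup\ (U\cap V)\ \cup\ (V_b\setminus U)$$
is contained in $U\cup V_b$, so it has fewer than $k$ clients. Add clients of $V$ until there are $k$. Give each client its largest value among the parts $U_a$, $V_1$ and $V_2$. This value is $\rho+x_j+y_j$ for $j\in U_a$, and $\rho+x_j$ for the other clients. The total is at least
$$k\rho+\frac{X'-Z}{2}+Z+\frac{X-Z}{2}=k\rho+\frac{X+X'}{2}.$$

In both cases, Lemmas 2.2 and 2.5 give $k\rho+\min\{X,X'\}\le(1+\epsilon)\mathrm{OPT}_2$. Since $\rho'=(1+\epsilon)\rho$, one of the two levels satisfies the lemma. □

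Lemma 2.1 follows from Lemmas 2.4 and 2.6, because the algorithm keeps the level that minimizes $f(F_1)+s\,D(F_1)$. We turn to the second stage.

**Lemma 2.7** *With uniform inflation $\lambda$, the Stage-2 cost of every scenario is at most*
$$\gamma\,(\lambda\cdot\mathrm{OPT}_1+\mathrm{OPT}_2)+e^{-\gamma}D(F_1).$$

**Proof:** One solution of the linear program opens $F_1^*$ together with the optimum's Stage-2 facilities for $S$. So the value of the program is at most $\lambda\cdot\mathrm{OPT}_1+\mathrm{OPT}_2$. Also, $\mathbb E\,g(T)\le\gamma\sum_i g_iy_i$.

Fix $j\in S$. The expectation of $\min\{d(j,T),D_j\}$ can only grow if we lower the probability of each $i$ to $1-e^{-\gamma x_{ij}}\le\min\{1,\gamma y_i\}$. To realize these probabilities, give each $i$ an independent exponential clock of rate $x_{ij}$, and select the facilities that ring by time $\gamma$. The rates sum to 1, so some clock rings by then with probability $1-e^{-\gamma}$. Given this event, the first to ring is $i$ with probability $x_{ij}$. Hence
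$$\mathbb E\min\{d(j,T),D_j\}\le(1-e^{-\gamma})\sum_i d_{ij}x_{ij}+e^{-\gamma}D_j .$$
Summing over $j$ and using $1-e^{-\gamma}\le\gamma$ proves the lemma. □

Now we choose the parameters. With $s=e^{-\gamma}$ and any $c$ satisfying (1), Lemmas 2.1 and 2.7 bound the total cost by
$$(1+\gamma\lambda)\,\mathrm{OPT}_1+(c+\gamma)\,\mathrm{OPT}_2+4c\epsilon\cdot\mathrm{OPT}. \tag{4}$$
Condition (1) is preserved when $c$ grows, and when $s$ and $c$ are scaled up together. So we may round both up to rationals, at a further loss of $O(\epsilon)\cdot\mathrm{OPT}$.

For $\lambda\ge3$, take $\gamma=2/\lambda$ and $c=3-\gamma$. Both coefficients in (4) are then 3. Condition (1) becomes
$$8\gamma+\Big(12+\frac{3\gamma}{3-\gamma}\Big)e^{-\gamma}\le12 .$$
Since $\gamma\le2/3$, the left side is at most $\psi(\gamma)=8\gamma+(12+9\gamma/7)e^{-\gamma}$. We have $\psi''(\gamma)=(66+9\gamma)e^{-\gamma}/7>0$, $\psi(0)=12$ and $\psi(2/3)<11.94$. So $\psi\le12$ on $[0,2/3]$, and (1) holds.

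For $\lambda<3$, we open nothing in Stage 1, and run the greedy UFL algorithm of Jain et al. [11] on the revealed scenario. Its cost is at most the opening cost plus twice the service cost of any solution. This is at most $\lambda\cdot\mathrm{OPT}_1+2\,\mathrm{OPT}_2\le3\,\mathrm{OPT}$.

For the refined bound, take $\gamma=\frac2\lambda-\frac{3}{2\lambda^2}$ and $c=3e^{-\gamma}+\frac{5}{2\lambda}$. The left side of (1) equals 5, and the right side is less than 5. Moreover,
$$1+\gamma\lambda=3-\frac{3}{2\lambda},\qquad c+\gamma=3-2\gamma+\frac{5}{2\lambda}+O(\gamma^2)=3-\frac{3}{2\lambda}+O(\lambda^{-2}).$$
Rescaling $\epsilon$ completes the proof of Theorem 1.1.

## 3 Approximations for facility-dependent inflation

In this section we prove Theorem 1.2. For the set model, apply Lemma 2.1 with $\lambda=1$, $s=1$ and $c=5.285$, which satisfy (1). In Stage 2, serve every client by its fallback. The cost is at most $f(F_1)+D(F_1)$, which is at most $5.29\cdot\mathrm{OPT}$ for a small constant $\epsilon$.

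For the multiset model we use the ball clustering of [14], with a different rule for deciding which facilities to postpone.

### 3.1 The algorithm

**First stage.** Let $R$ be one of the levels defined in Section 2. Choose a maximal set of sites, called *centers*, at pairwise distances greater than $2R$. Assign each site to a center within distance $2R$. The balls $B(u)=\{i\in F: d_{iu}\le R\}$ around the centers are disjoint. Discard $R$ if one of them is empty. Otherwise, for each center $u$, let
$$p_u=\min_{i\in B(u)}f_i,\qquad q_u=\min_{i\in B(u)}(g_i+d_{iu}-R)^+ .$$
If $p_u\le q_u$, open a facility attaining $p_u$. Otherwise *reserve* a facility attaining $q_u$. We keep the level that minimizes
$$M(R)=3kR+\sum_u\min\{p_u,q_u\}.$$

**Second stage.** Serve each client from the facility of its center. Open a reserved facility only if it has a client to serve.

### 3.2 The analysis

Every client travels at most $3R$. Opening the reserved facility $i$ of center $u$ and serving its first client costs at most $g_i+2R+d_{iu}\le3R+q_u$. So the total cost is at most $M(R)$.

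**Lemma 3.1** *If $R>\mathrm{OPT}_2/k$, then $R$ is not discarded, and $M(R)\le3kR+\mathrm{OPT}$.*

**Proof:** If some ball $B(u)$ were empty, then $k$ clients at $u$ would cost the optimum more than $kR>\mathrm{OPT}_2$ in Stage 2. So $R$ is not discarded.

The balls are disjoint, so the centers whose balls meet $F_1^*$ have $\sum_u p_u\le\mathrm{OPT}_1$. Each remaining center has $r_u>R$. For such a center, let $n_u=\lceil q_u/R\rceil$. We claim that $n_u(R-d_{iu})\le g_i$ for all $i\in B(u)$. This is trivial if $q_u=0$. Otherwise,
$$n_u(R-d_{iu})\le\Big(\frac{q_u}{R}+1\Big)(R-d_{iu})\le q_u+R-d_{iu}\le g_i .$$
Hence Lemma 2.2 applies, with $\theta=1$ and all values equal to $R$, to any scenario that places at most $n_u$ clients at each remaining center $u$ and none elsewhere.

If $\sum_u n_u\ge k$, this gives $kR\le\mathrm{OPT}_2$, a contradiction. So all $\sum_u n_u$ clients fit in one scenario, and $\sum_u q_u\le R\sum_u n_u\le\mathrm{OPT}_2$. □

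The last level exceeds $\mathrm{OPT}_2/k$, because $\mathrm{OPT}\le k\max_j h_j$. The first level that does so has $kR\le(1+\epsilon)\mathrm{OPT}_2+\epsilon\cdot\mathrm{OPT}$. By Lemma 3.1, our cost is at most $\mathrm{OPT}_1+4\,\mathrm{OPT}_2+6\epsilon\cdot\mathrm{OPT}$. This completes the proof of Theorem 1.2.

## 4 Hardness of approximation

In this section we prove Theorem 1.3. Our instances are in the multiset model and have polynomially bounded $k$, so the result carries over to the set model. We use the following theorem of Dinur and Steurer.

**Theorem 4.1** [7] *For every $\epsilon>0$, it is NP-hard to approximate set cover on $n$ elements within a factor of $(1-\epsilon)\ln n$.*

Suppose that some algorithm has ratio $\beta<\beta^*=\beta(\lambda)$. Let $\varphi^*=2e^{-\beta^*/\lambda}/\lambda$. The convex function $z\mapsto\lambda\varphi^*z+1+2e^{-z}$ is minimized at $z=\beta^*/\lambda$, where its value is $\beta^*(1+\varphi^*)$. So there are a rational $\varphi$ slightly above $\varphi^*$ and a constant $\delta\in(0,1)$ such that
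$$\lambda\varphi z+1+2e^{-z}\ \ge\ \beta(1+\varphi)+3\delta\qquad\text{for all } z\ge0. \tag{5}$$

Take a set cover instance with $n\ge3/\delta$ elements and optimum $t$. We may assume that $t$ is known, by trying all values. Create a site for each element and a facility for each set. A set is at distance 1 from its own elements and at distance 3 from the other elements. Any two sets, and any two elements, are at distance 2. Let $k=n^2$, and let every facility cost $\varphi k/t$ in Stage 1.

Opening an optimal cover in Stage 1 shows that $\mathrm{OPT}\le(1+\varphi)k$. Run the first stage of the algorithm once. It opens at most $\beta(1+\varphi)t/\varphi=O(t)$ sets. We extend these to a cover by calling the second stage repeatedly, always with this same first stage.

**Lemma 4.2** *Let $N$ be a nonempty set of elements not covered in Stage 1. Consider the scenario with $\lfloor k/|N|\rfloor$ clients at each element of $N$. If the second stage opens $zt$ sets, and these leave a fraction $u$ of $N$ uncovered, then $u\le e^{-z}-\delta$.*

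**Proof:** The scenario has at least $k-n$ clients, so
$$\lambda\varphi kz+(k-n)(1+2u)\le\beta(1+\varphi)k .$$
Dividing by $k=n^2$ gives $\lambda\varphi z+1+2u\le\beta(1+\varphi)+3/n\le\beta(1+\varphi)+\delta$. Now compare with (5). □

As long as some element is uncovered, apply Lemma 4.2 to the set $N$ of uncovered elements, and add the opened sets to the cover. Each round covers a new element, so there are at most $n$ rounds.

In each round, $u\le e^{-z}(1-\delta)\le e^{-(z+\delta)}$. Since $u\ge0$, we also have $z\le Z:=\ln(1/\delta)$, and therefore $z\le\frac{Z}{Z+\delta}(z+\delta)$. Every round but the last leaves an element uncovered, so the quantities $z+\delta$ of those rounds sum to at most $\ln n$. The final cover thus has at most
$$t\Big(\frac{Z}{Z+\delta}\ln n+O(1)\Big)$$
sets. By Theorem 4.1, this implies P = NP. This completes the proof of Theorem 1.3.
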